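\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\newcommand{\bS}{\mathbb{S}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\sgn}{\mathrm{sgn}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{One Fixed Schedule Gives Interactive SGD \\ a Near-Optimal Burn-in for Every Monotone Link}
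\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) can learn a single-index model from actions that it chooses itself. Rajaraman and Han bounded its burn-in time for links that are convex or have a derivative bounded away from zero, using learning rates tuned to the link and a tested initial point. We show that monotonicity suffices. We give one schedule of learning rates and exploration levels that depends on neither the link nor the data. With this schedule, and from any initial point, SGD completes the burn-in phase as fast as the best algorithm that knows the link, up to logarithmic factors. The link may have jumps and plateaus, and it may be flat around zero. The same run then attains error $\varepsilon$ at an additional cost of $\widetilde O(d^2/\varepsilon)$ samples. Our bound is superpolynomially smaller than the earlier ones for some smooth convex links. The schedule repeatedly sweeps the exploration level, which makes the iterate track the steepest reachable part of the link without estimating where it is. If the exploration level is instead kept small, SGD can need exponential time whatever its learning rates.
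\end{abstract}

\section{Introduction}\label{sec:intro}
In a single-index model the response depends on a high-dimensional input through one unknown direction. The model is a standard test case for feature learning by SGD \cite{BGJ21}. In its interactive version, the \emph{ridge bandit}, a learner picks actions $a_t\in\bS^{d-1}$ and observes
\[
r_t=f(\ip{\theta^\star,a_t})+\xi_t ,
\]
where $\theta^\star\in\bS^{d-1}$ is unknown, $f$ is the link and $\xi_t$ is noise. The cost of learning is often dominated by the \emph{burn-in phase}, which lasts until the learner has a constant correlation with $\theta^\star$ \cite{RHJR24}. The subsequent refinement is the \emph{learning phase}.

Rajaraman and Han \cite{RH26} proposed to handle both phases by SGD. The learner perturbs its current iterate $\theta_t$ in a random orthogonal direction,
\begin{equation}\label{eq:action}
a_t=\alpha_t\theta_t+\sigma_tZ_t,\qquad \sigma_t=\sqrt{1-\alpha_t^2},\qquad Z_t\sim\mathrm{Unif}(\bS^{d-1}\cap\theta_t^\perp),
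\end{equation}
and moves along that direction:
\begin{equation}\label{eq:sgd}
\theta_{t+1/2}=\theta_t+\eta_t(r_t-b_t)Z_t,\qquad \theta_{t+1}=\theta_{t+1/2}/\|\theta_{t+1/2}\|.
\end{equation}
With the baseline $b_t=f(\alpha_t)$, this is their spherical gradient step for the square loss, with the scalar $\sigma_tf'(\alpha_t)$ absorbed into $\eta_t$. With $b_t=0$, it is the step for the correlation loss $-r_t\ip{\theta,a_t}$ and does not involve $f$. We allow $b_t\in[-1,1]$ to be any deterministic function of $(t,\alpha_t)$.

The burn-in theorem of \cite{RH26} starts from $\ip{\theta^\star,\theta_1}\ge d^{-1/2}$ and covers two kinds of monotone links. If $f'$ is bounded below on $[0,1]$, the cost is $\widetilde O(d^2)$. If $f$ is convex on $[0,1]$, the cost is, up to logarithms,
\begin{equation}\label{eq:RH}
d^2\int_{1/(2\sqrt d)}^{1-\gamma_0/4}\frac{u}{f'(u)^2}\,\rmd u ,
\end{equation}
where $\gamma_0\le0.1$ is a constant. For general monotone links, the best bound we know of is obtained in \cite[Theorem 1]{RHJR24} by successive hypothesis tests. For fixed $\beta\in(0,1/4)$ it reads
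\begin{equation}\label{eq:RHJR}
d^2\int_{1/\sqrt d}^{1/2}\frac{\rmd (u^2)}{\psi(u)^2},\qquad \psi(u)=\max_{1/\sqrt d\le y\le u}\ \min_{|z-y|\le\beta y}f'(z).
\end{equation}
Rajaraman and Han leave open whether SGD can do without convexity, and they name two obstacles \cite[Section 5]{RH26}. The learning rate must be matched to the slope of $f$ at the current correlation. The exploration level must aim the action at the steepest reachable part of $f$. Both choices appear to require knowing the current correlation.

We show that neither choice requires it, and that neither requires knowing $f$. A schedule fixed in advance is near-optimal in the burn-in phase for all monotone links at once.

\paragraph{Notation.} The \emph{correlation} is $m_t=\ip{\theta^\star,\theta_t}$. We assume $d\ge4$ and write $U$ for a coordinate of a uniform point on $\bS^{d-1}$. We put $x^+=\max\{x,0\}$. The symbol $\widetilde O$ hides powers of the logarithms of $d$, of $1/\delta$ and of the number of rounds.

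\subsection{Main results}
The noise variables $\xi_t$ are independent of each other and of the learner's randomness. They have mean zero and satisfy $\bP(|\xi_t|>s)\le2e^{-s^2/4}$ and $\var(\xi_t)\ge1$. This covers standard Gaussian noise. It also covers any independent $1$-subGaussian noise, once the learner adds a random sign to each reward.

\begin{assumption}\label{as:f}
The link $f:[-1,1]\to[-1,1]$ is non-decreasing, and $f(1-\gamma)-f(-1+\gamma)\ge\gamma$ for a constant $\gamma\in(0,1/2]$.
\end{assumption}

The second condition only fixes the scale. Every non-decreasing link that is not constant on $(-1,1)$ satisfies it for some $\gamma$, and it follows from the standing assumption of \cite{RH26}. The link need not be continuous and may depend on $d$.

\begin{definition}[Sweep schedule]\label{def:schedule}
Given $N=2^K$ and $\delta\in(0,1/2)$, let $L=\lceil100\log(dN/\delta)\rceil$. There are stages $k=0,1,\dots,2K$, each of $N$ rounds. Stage $k$ is divided into \emph{sweeps} of $n=\min\{2^k,N\}$ rounds. If round $t$ has position $j\in\{0,\dots,n-1\}$ in a sweep of stage $k$, then
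\[
\eta_t=L^{-3}2^{-k/2},\qquad \rho_t=(1-1/L)\,e^{-Lj/n},\qquad \alpha_t=\pm\rho_t ,
\]
with independent fair signs. The total number of rounds is $T=(2K+1)N$, and $T_0=(K+1)N+1$ is the first round of stage $K+1$.
\end{definition}

The schedule depends only on $(d,N,\delta)$. In the next two theorems, $(\theta_t)$ follows \eqref{eq:action} and \eqref{eq:sgd} with this schedule, from an arbitrary $\theta_1\in\bS^{d-1}$. The constant $C_\gamma$ depends only on $\gamma$. The first theorem recovers the learning rate of convergence of \cite{RH26} without local linearity of $f$.

\begin{theorem}[Learning phase]\label{thm:learning}
Let Assumption \ref{as:f} hold, let $\varepsilon\in(0,1)$, and let $N\ge C_\gamma L^{12}d^2/\varepsilon$. With probability at least $1-\delta/2$, if $m_{T_0}\ge1-\gamma/16$ then $m_{T+1}\ge1-\varepsilon$.
\end{theorem}

The burn-in bound involves two features of the link:
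\[
V=\var\big(f(U)\big),\qquad \omega(m)=\sup\big\{f(q)-f(p):\ -m\le p\le q\le m,\ q-p\le d^{-1/2}\big\}.
\]
Here $V$ measures the signal in an uninformed action, and $\omega(m)$ is the largest increment at scale $d^{-1/2}$ that can be reached from correlation $m$. Define
\begin{equation}\label{eq:Lambda}
\Lambda_f(x)=\sup_{0\le m\le x}\frac{1+dm^2}{V+\omega(m)^2}.
\end{equation}
Note that $\Lambda_f(x)\ge1/V\ge1$. The following is our main result.

\begin{theorem}[Burn-in phase]\label{thm:burnin}
Let Assumption \ref{as:f} hold, let $x\in[d^{-1/2},1-\gamma/16]$, and let
\[
N\ge C_\gamma L^{24}\Lambda_f(x).
\]
With probability at least $1-\delta/2$, we have $m_t\ge x$ for all $T_0\le t\le T+1$.
\end{theorem}

A short argument certifies that no other algorithm does substantially better on any link.

\begin{proposition}\label{prop:lower}
Let Assumption \ref{as:f} hold, let the noise be standard Gaussian, and let $x\in[d^{-1/2},1]$. Suppose that a learner, which may know $f$, plays $S$ adaptive actions in the unit ball and outputs a unit vector $\widehat\theta$. If $\bP(\ip{\theta^\star,\widehat\theta}\ge x)\ge1/2$ for uniformly distributed $\theta^\star$, then $\Lambda_f(x)\le CS\log(2S+3)$ for an absolute constant $C$.
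\end{proposition}

\begin{corollary}[Optimality, sample complexity and regret]\label{cor:overall}
Under Assumption \ref{as:f}, each of the following holds for SGD with the sweep schedule, with probability at least $1-\delta$.
\begin{enumerate}
\item (Optimal burn-in) If some learner as in Proposition \ref{prop:lower} attains correlation $x\in[d^{-1/2},1-\gamma/16]$ in $S$ rounds, then $m_{T+1}\ge x$ once $T$ exceeds a threshold of order $S\log^{26}(dS/\delta)$.
\item (Pure exploration) We have $m_{T+1}\ge1-\varepsilon$ once $T$ exceeds a threshold of size $\widetilde O(\Lambda_f(1)+d^2/\varepsilon)$.
\item (Regret minimization) Suppose also that $f(1)-f(u)=O(1-u)$. Given a horizon $H$, run the schedule with a suitable $N$ and play $\theta_{T+1}$ afterwards. Then
\[
\sum_{t=1}^H\big(f(1)-f(\ip{\theta^\star,a_t})\big)=\widetilde O\big(\min\{H,\ \Lambda_f(1)+d\sqrt H\}\big).
\]
\end{enumerate}
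\end{corollary}

Up to a constant, $\Lambda_f(1)$ is at most each of the earlier bounds whenever that bound applies (Proposition \ref{prop:compare}). Table \ref{tab:examples} shows that it can be much smaller. The gain is polynomial for a link with $f'\ge1/2$, and superpolynomial for a fixed smooth link that is convex on $[0,1]$. So Theorem \ref{thm:burnin} improves on \cite{RH26} even within the two classes treated there.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Link $f(u)$ & SGD \cite{RH26} & Tests, \eqref{eq:RHJR} & SGD, $\Lambda_f(1)$\\
\midrule
plateau link of Proposition \ref{prop:small} & not covered & $d^2$ & $d^2$\\
$\sgn(u)|u|^p$, $0<p<1$ & $d^2$ & $d^{1+p}$ & $d^{1+p}$\\
$\frac12u+\frac12d^{-1/4}\min\{1,\sqrt d\,(u-d^{-1/4})^+\}$ & $d^2$ & $d^2$ & $d^{3/2}$\\
$\sgn(u)e^{-2/|u|}$ & $e^{\Theta(\sqrt d)}$ & $e^{\Theta(\sqrt d)}$ & $e^{\Theta(d^{1/3})}$\\
$(u-1/2)^+$ & $\infty$ & $\infty$ & $(4/3)^{d/2+O(\log d)}$\\
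\bottomrule
\end{tabular}
\caption{Burn-in bounds, up to logarithmic factors. The last column is optimal by Proposition \ref{prop:lower}.}\label{tab:examples}
\end{table}

\begin{remark}\label{rem:sign}
The exploration rule of \cite{RH26} has $\alpha_t\ge0$. Our random sign only serves to exploit increments of $f$ on $[-1,0]$. Let $f_+(u)=\frac12\sgn(u)(f(|u|)-f(0))$, and suppose that $f_+$ satisfies Assumption \ref{as:f}, as it does under the assumption of \cite{RH26}. Then both theorems hold for $\alpha_t=\rho_t$, with $\Lambda_{f_+}$ in place of $\Lambda_f$; see Appendix \ref{app:drift}. This version is still near-optimal for odd links, and it still recovers \eqref{eq:RH} and \eqref{eq:RHJR}.
\end{remark}

\subsection{Related work}
\paragraph{Single-index models.} For Gaussian inputs, the search phase of online SGD is governed by the information exponent \cite{BGJ21}. For learning with queries, Diakonikolas, Kane and Ma \cite{DKM24,DKM26} treat biased halfspaces and ReLUs. They pay about $1/p$ queries to find a first informative point, where $p$ is the probability of the informative region. The term $1/V$ in \eqref{eq:Lambda} has the same role.

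\paragraph{Generalized linear bandits.} Quadratic and polynomial links were studied in \cite{LH21,HHK21}. The general theory of the burn-in phase is due to Rajaraman, Han, Jiao and Ramchandran \cite{RHJR24}. The idea of lowering the inner product on purpose, so as to query $f$ where it is steep, is theirs. They also conjectured that increments at scale $d^{-1/2}$ give the right signal-to-noise ratio. Their lower bound uses $f(m)$ where ours uses $\omega(m)$. From \cite{RH26} we take the algorithm and the division of each step into drift, martingale difference and normalization error. Unknown links have been studied in contextual models, for example in \cite{KLY25}.

\paragraph{Schedules and proof techniques.} Geometrically decaying learning rates are analyzed for least squares in \cite{GKKN19}. For $b_t=0$, the update \eqref{eq:sgd} resembles the one-point gradient estimator of \cite{FKM05}. We use the noise of SGD as a random search, in the spirit of hitting-time analyses of Langevin dynamics \cite{ZLC17}. The proof of Proposition \ref{prop:lower} adapts lazy updates and transcript compression from private and adaptive data analysis \cite{HR10,DFH15}; see \cite{Huh26} for a version with gradient updates. The sweep and its analysis (Lemmas \ref{lem:crossing} and \ref{lem:push}) are, to our knowledge, new.

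\subsection{Organization}
Section \ref{sec:update} studies one step and one sweep. Sections \ref{sec:learning} and \ref{sec:burnin} prove Theorems \ref{thm:learning} and \ref{thm:burnin}. Section \ref{sec:discussion} compares the bounds and shows that small exploration levels fail. The appendices contain the remaining proofs.

\section{Analysis of the SGD update}\label{sec:update}
In the analysis of the sweep schedule, $c$ and $C$ denote positive constants depending only on $\gamma$. Both theorems force $N\ge C_\gamma$, so we may assume that $L$ exceeds any such constant. We extend $f$ by constants outside $[-1,1]$ and set
\[
g(u)=\frac{f(u)-f(-u)}2,\qquad w=\frac1{L\sqrt d},\qquad \bar\rho=1-\frac1L,\qquad u_t=\rho_tm_t,\qquad Q_{ij}=\sum_{t=i}^{j-1}\eta_t^2 .
\]
The function $g$ is non-decreasing, with $g(0)=0$, $g\le1$ and $g(1-\gamma)\ge\gamma/2$. Up to sign, round $t$ queries the link near $u_t$.

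A sweep or stage made of the rounds $t_0,\dots,t_1-1$ has \emph{times} $t_0,\dots,t_1$. It \emph{starts} at $m_{t_0}$, \emph{ends} at $m_{t_1}$, and \emph{reaches} $x$ if $m_t\ge x$ at one of its times. Every sweep has $Q_{t_0t_1}\le L^{-6}$.

Write $\ip{\theta^\star,Z_t}=\sqrt{1-m_t^2}\,X_t$. The $X_t$ are independent copies of a coordinate of a uniform point on $\bS^{d-2}$, and they are independent of the signs and the noise. The correlation obeys the closed recursion
\begin{equation}\label{eq:chain}
m_{t+1}=\frac{m_t+\zeta_t\sqrt{1-m_t^2}\,X_t}{\sqrt{1+\zeta_t^2}},\qquad
\zeta_t=\eta_t\Big(f\big(\alpha_tm_t+\sigma_t\sqrt{1-m_t^2}\,X_t\big)+\xi_t-b_t\Big).
\end{equation}
We condition each $X_t$ on $|X_t|\le\sqrt{L/d}$ and each $\xi_t$ on $|\xi_t|\le\sqrt L/2$. By Lemma \ref{lem:sphere}, the truncated and original chains can be coupled to agree except with probability $3Te^{-L/16}\le\delta/10$. \emph{All lemmas in Sections \ref{sec:update}--\ref{sec:burnin} concern the truncated chain.} In it, $|\zeta_t|\le\eta_t(2+|\xi_t|)\le\eta_t\sqrt L$.

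Let $\calF_t$ be the history before round $t$, and let $W_t=\zeta_t\sqrt{1-m_t^2}X_t$. We write
\[
m_{t+1}-m_t=D_t+A_t+B_t ,
\]
where $D_t=\bE[W_t|\calF_t]$ is the drift, $A_t=W_t-D_t$ is the martingale difference, and $B_t$ is the normalization error. The drift responds to any increment of $g$ just below $u_t$.

\begin{lemma}[Drift]\label{lem:drift}
We always have $D_t\ge0$. If $y\ge0$, $0<v\le\sqrt{1-m_t^2}/(6\sqrt{Ld})$ and $u_t\in[y+v,y+3v]$, then
\[
D_t\ge\frac{\eta_t\sqrt{1-m_t^2}}{24\sqrt d}\big(g(y+v)-g(y)\big).
\]
\end{lemma}

The other two terms are controlled on a single event.

\begin{lemma}[Martingale and normalization errors]\label{lem:path}
There is an event $\calE$ of probability at least $1-\delta/10$ on which the following holds for all $1\le i<j\le T+1$, $x\ge w$ and $s\ge2^{-L}$. If $m_t\le x$ for $i<t<j$ and $1-m_t^2\le s^2$ for $i\le t<j$, then
\[
m_j\ge\min\{m_i,x\}+\sum_{t=i}^{j-1}D_t-LxQ_{ij}-4s\sqrt{L^3Q_{ij}/d}.
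\]
\end{lemma}

\begin{lemma}[Stability]\label{lem:stable}
On $\calE$, the following hold for all $i\le j$.
\begin{enumerate}
\item[(a)] If $m_i\ge x\ge w$ and $Q_{ij}\le L^{-6}$, then $m_j\ge(1-L^{-5})x-w/2$.
\item[(b)] If $m_i\ge1-\varepsilon$ and $Q_{ij}\le\varepsilon L^{-4}$, then $m_j\ge1-2\varepsilon$.
\end{enumerate}
\end{lemma}

During a sweep, $u_t$ falls from about $m_t$ to about $0$, so it must cross every interval in between. The next lemma drives both phases. It says that a crossing takes many rounds, and that the average drift during it cannot much exceed the speed of the sweep.

\begin{lemma}[Crossing]\label{lem:crossing}
Consider, on $\calE$, a sweep of length $n$ with first round $t_0$, and put $\kappa=L/n$. Let $x\ge w$, $s\ge1/N$, $v=sw$ and $y\ge0$. Suppose that $\bar\rho m_{t_0}\ge y+3v$, and that $m_t\le x$ and $1-m_t^2\le s^2$ at all times of the sweep. Then there is a possibly empty set $I$ of rounds of the sweep such that $u_t\in[y+v,y+3v)$ for all $t\in I$, and
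\begin{equation}\label{eq:crossing}
2\kappa x\,(|I|+1)>v+\sum_{t\in I}D_t .
\end{equation}
\end{lemma}

\begin{proof}
In this proof only, continue the formula for $\rho_t$ to the last time $t_1=t_0+n$, so that $u_{t_1}\le e^{-L}<v$. Let $j$ be the first time of the sweep with $u_j<y+v$. Let $i<j$ be the last earlier time of the sweep with $u_i\ge y+3v$, and take $I=\{i+1,\dots,j-1\}$.

We have $L\eta_t^2\le\kappa$ and $4s\sqrt{L^3Q_{ij}/d}\le4v/\sqrt L\le v$. Hence Lemma \ref{lem:path} gives $m_j-m_i\ge\sum_{t\in I}D_t-\kappa x(j-i)-v$. Also $0\le\rho_i-\rho_j\le\rho_i\kappa(j-i)$. Therefore
\[
-2v>u_j-u_i=\rho_i(m_j-m_i)-(\rho_i-\rho_j)m_j\ge\rho_i\Big(\sum_{t\in I}D_t-2\kappa x(j-i)-v\Big).
\]
Since $0<\rho_i\le1$, the last bracket is less than $-2v$. This is \eqref{eq:crossing}.
\end{proof}

\section{Analysis of the learning phase}\label{sec:learning}
\subsection{Pure exploration}
Each stage after stage $K$ is a single sweep. From a warm start it crosses all of $[0,1-\gamma]$, so it collects drift from the whole increase of $g$ on that interval. Put $\varepsilon_l=2^{-l}\gamma/16$.

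\begin{lemma}[Local improvement]\label{lem:halve}
Let $l\ge1$ and $2^l\le N/(L^{12}d^2)$. On $\calE$, if stage $K+l$ starts at a correlation of at least $1-2\varepsilon_l$, then it ends at a correlation of at least $1-\varepsilon_l$.
\end{lemma}

\begin{proof}
The learning rate $\eta$ of this stage satisfies $N\eta^2=L^{-6}2^{-l}\le\varepsilon_lL^{-5}$ and $N\eta\ge L^3d$. By Lemma \ref{lem:stable}(b), $m_t\ge1-4\varepsilon_l$ throughout the stage. By the same lemma, it suffices to show that the stage reaches $1-\varepsilon_l/2$.

Suppose that it does not. With $s=\sqrt{8\varepsilon_l}$, we then have $s/4\le\sqrt{1-m_t^2}\le s$ at all its times. Note that $1\ge s\ge\eta\ge1/N$. Let $v=sw$ and $\kappa=L/N$, so that $v/\kappa=sN/(L^2\sqrt d)\ge4$.

Apply Lemma \ref{lem:crossing} with $x=1$ to each $y\in v\bZ\cap[0,1-\gamma]$. This is allowed because $\bar\rho(1-\gamma/16)\ge1-\gamma+3w$. We obtain sets $I_y$ with $|I_y|\ge v/(2\kappa)-1\ge v/(4\kappa)$. Each round lies in at most two of them. By Lemma \ref{lem:drift}, the total drift of the stage is at least
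\[
\frac12\cdot\frac v{4\kappa}\cdot\frac{\eta s}{96\sqrt d}\sum_y\big(g(y+v)-g(y)\big)\ge\frac{N\eta s^2}{768L^2d}\,g(1-\gamma)\ge\frac{\gamma L\varepsilon_l}{192}>3\varepsilon_l .
\]
The two error terms in Lemma \ref{lem:path}, with $x=1$, add up to at most $\varepsilon_l$. So the stage ends at a correlation larger than $1$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learning}]
Work on $\calE$, and let $l$ be the least integer with $2^l\ge1/\varepsilon$. Then $2^l\le N/(L^{12}d^2)$. If $m_{T_0}\ge1-\varepsilon_0$, repeated use of Lemma \ref{lem:halve} shows that stage $K+l$ ends at a correlation of at least $1-\varepsilon_l$. The squared learning rates of all later rounds sum to at most $L^{-6}2^{-l}\le\varepsilon_lL^{-4}$. Lemma \ref{lem:stable}(b) gives $m_{T+1}\ge1-2\varepsilon_l\ge1-\varepsilon$. The truncation and $\calE$ fail with total probability at most $\delta/5$.
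\end{proof}

\subsection{Regret minimization}\label{sec:regret}
Theorem \ref{thm:learning} and Theorem \ref{thm:burnin} with $x=1-\gamma/16$ give part 2 of Corollary \ref{cor:overall}. Part 3 follows from it. If $H\le d^2$, the trivial bound $2H$ suffices. Otherwise take $\varepsilon=d/\sqrt H$ and the least $N$ allowed by the two theorems. The regret is then at most $\min\{2H,\,2T+O(\varepsilon H)\}$, with $T=\widetilde O(\Lambda_f(1)+d\sqrt H)$.

\section{Analysis of the burn-in phase}\label{sec:burnin}
This section concerns the stages $k\le K$, in which a sweep of length $n$ has learning rate $\eta=L^{-3}n^{-1/2}$. For $y\ge0$, write
\[
h(y)=g(y+w)-g(y)\in[0,1].
\]

\subsection{An increment below the current correlation}
Suppose that $g$ has an increment at a point $y$ below $u_t$. As $\rho_t$ decreases, $u_t=\rho_tm_t$ comes down to $y$, where the drift becomes large. If the drift outweighs the speed of the sweep, then $u_t$ cannot pass $y$, and $m_t$ must grow like $y/\rho_t$. Thus the actions stay at the informative part of the link, although the schedule knows neither $y$ nor $m_t$.

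\begin{lemma}[Improvement in one sweep]\label{lem:push}
Let $y\ge0$ and $x\in[w,1-\gamma/64]$. Consider, on $\calE$, a sweep of length $n$ in a stage $k\le K$. If it starts at a correlation $m$ with $\bar\rho m\ge y+3w$, and if $nh(y)^2\ge L^9dx^2$, then it reaches $x$.
\end{lemma}

\begin{proof}
With $\kappa=L/n$, the hypothesis gives $\sqrt L\,\kappa x\le\eta h(y)/\sqrt d\le w$. Suppose that the sweep does not reach $x$, and apply Lemma \ref{lem:crossing} with $s=1$ and $v=w$. For $t\in I$ we have $0<m_t\le1-\gamma/64$. So Lemma \ref{lem:drift} gives $D_t\ge c\eta h(y)/\sqrt d\ge2\kappa x$. Also $w\ge2\kappa x$. The right side of \eqref{eq:crossing} is therefore at least $2\kappa x(|I|+1)$, a contradiction.
\end{proof}

\subsection{Finding a first increment}
At the start there may be no useful increment below the correlation. The next lemma locates one whose size compensates for its distance from the origin.

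\begin{lemma}[First increment]\label{lem:first}
If $V\ge1/N$, there is $y_0\in[0,\min\{1-\gamma,\sqrt{L/(4d)}\}]$ such that
\[
h(y_0)^2(1-y_0^2)^{(d-1)/2}\ge V/L^4 .
\]
\end{lemma}

The noise in the updates carries the iterate past this point. A stage contains about $N\eta^2$ relaxation times of a random walk on the sphere, and the monotone signal does not slow the search down. The next lemma makes this precise.

\begin{lemma}[Hitting time]\label{lem:hit}
Let $0<z\le\min\{1-\gamma/2,\sqrt{L/d}\}$. Suppose that the learning rate $\eta$ of a stage satisfies $\eta\le L^{-4}$ and $N\eta^2(1-z^2)^{(d-1)/2}\ge L^3$. Then, from any starting point, the stage reaches $z$ with probability at least $1-2^{-L}$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:burnin}}
Write $\Lambda=\Lambda_f(x)$, so that $N\ge L^{24}\Lambda\ge L^{24}/V$.

\paragraph{Step I: passing the first increment.} Take $y_0$ from Lemma \ref{lem:first}, and put $h_0=h(y_0)$ and $z_0=(y_0+4w)/\bar\rho$. Then $z_0\le\min\{1-\gamma/2,\sqrt{L/d}\}$ and $z_0-y_0\le C/\sqrt{dL}$. On $[0,z_0]$, the function $\frac{d-1}2\log(1-y^2)$ has Lipschitz constant at most $C\sqrt{dL}$. Hence
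\[
h_0^2(1-z_0^2)^{(d-1)/2}\ge cV/L^4 .
\]
Choose $k_0$ with $L^{10}/h_0^2\le2^{k_0}<2L^{10}/h_0^2$. Then $2^{k_0}\le2L^{14}/V\le N/(2L)$. In stage $k_0$ we have $\eta\le L^{-4}$ and $\eta^2\ge h_0^2/(2L^{16})$. Thus
\[
N\eta^2(1-z_0^2)^{(d-1)/2}\ge cNV/L^{20}\ge L^3 .
\]
By Lemma \ref{lem:hit}, stage $k_0$ reaches $z_0$ with probability at least $1-2^{-L}$. We work on this event and on $\calE$. Including the truncation, the failure probability is at most $\delta/2$. The rest of the proof is deterministic.

\paragraph{Step II: staying above it.} By Lemma \ref{lem:stable}(a), a sweep that reaches $z_0$ ends at a correlation of at least $z_0-w$. So the next sweep starts at a correlation $m$ with
\begin{equation}\label{eq:invariant}
\bar\rho m\ge y_0+3w .
\end{equation}
If that sweep lies in a stage $k\le K$, its length satisfies $nh_0^2\ge L^{10}\ge L^9dz_0^2$. It therefore reaches $z_0$ too, by Lemma \ref{lem:push}. By induction, \eqref{eq:invariant} holds at the start of every sweep in the stages $k_0<k\le K$.

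\paragraph{Step III: doubling the correlation.} Let $\bar x=\min\{2x,1-\gamma/64\}$. Consider a sweep in a stage $k\le K$ with $n=2^k>N/(2L)$, so that $k>k_0$. Suppose it starts at a correlation $m\ge z$, where $z\in[3w,\bar x/2]$. We claim that it reaches $z'=\min\{4z,\bar x\}$.

By \eqref{eq:Lambda}, we have $V+\omega(z/4)^2\ge dz^2/(16\Lambda)$ and $V\ge1/\Lambda$. We find $y\ge0$ with
\begin{equation}\label{eq:wall}
\bar\rho m\ge y+3w,\qquad h(y)^2\ge\frac{dz^2}{32L^4\Lambda}.
\end{equation}
If $V\ge dz^2/(32\Lambda)$, then $y=y_0$ works, by \eqref{eq:invariant} and Lemma \ref{lem:first}.

Otherwise $z>d^{-1/2}=Lw$ and $\omega(z/4)^2\ge dz^2/(32\Lambda)$. A subinterval of $[-z/4,z/4]$ of length at most $d^{-1/2}$ is covered by at most $L+2$ intervals $\pm[y,y+w]$ with $y\in w\bZ\cap[0,z/4]$. On each of them $f$ increases by at most $2h(y)$. Hence some such $y$ has $h(y)\ge\omega(z/4)/(2L+4)$. It satisfies \eqref{eq:wall}, because $\bar\rho z\ge z/4+3w$.

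Now \eqref{eq:wall} gives $nh(y)^2\ge Ndz^2/(64L^5\Lambda)\ge L^9d(z')^2$, and Lemma \ref{lem:push} proves the claim. By Lemma \ref{lem:stable}(a), the sweep ends at a correlation of at least $z'/2=\min\{2z,\bar x/2\}$.

The stage with $N/(2L)<2^k\le N/L$ contains at least $L\ge\log_2(1/w)$ sweeps. By \eqref{eq:invariant}, it starts at a correlation of at least $3w$. So it ends at a correlation of at least $\bar x/2$, and every later sweep up to stage $K$ reaches $\bar x$. In particular, the single sweep of stage $K$ does. Finally, $Q_{T_0,T+1}\le L^{-6}$. Two applications of Lemma \ref{lem:stable}(a) give
\[
m_t\ge(1-2L^{-5})\bar x-w\ge x\qquad\text{for all }T_0\le t\le T+1 .
\]
This proves the theorem. Together with Proposition \ref{prop:lower}, it gives part 1 of Corollary \ref{cor:overall}. \qed

\section{Discussion}\label{sec:discussion}
\paragraph{Comparison with earlier bounds.} The earlier guarantees follow from ours, up to logarithmic factors.

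\begin{proposition}\label{prop:compare}
Let $d\ge16$, and let $f$ satisfy Assumption \ref{as:f} and be differentiable on $(0,1)$. Then $\Lambda_f(1)$ is at most $C\beta^{-2}$ times \eqref{eq:RHJR}. If $f$ is convex on $[0,1]$, it is at most $C$ times \eqref{eq:RH}. If $f'\ge c_0>0$ on $(0,1)$, it is at most $Cd^2/c_0^2$. Here $C$ is an absolute constant.
\end{proposition}

There are two sources of strict improvement. First, \eqref{eq:RHJR} needs $f$ to be steep on an interval whose length is proportional to its distance from zero, whereas a sweep can use an interval of length $d^{-1/2}$. Second, both earlier bounds begin at a correlation of order $d^{-1/2}$. When $f$ is very flat there, it is cheaper to wait for a rare excursion, and the early stages do so.

\paragraph{Necessity of large exploration levels.} The schedules analyzed in \cite{RH26} keep $\sigma_t^2\le0.1$. Within that range, no choice of learning rates extends their theorem to all monotone links.

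\begin{proposition}\label{prop:small}
Let $f$ be the continuous odd link with slope $1$ on $[0,0.1]\cup[0.9,1]$ and slope $0$ on $[0.1,0.9]$. Run \eqref{eq:action} and \eqref{eq:sgd} from $m_1<0.45$, with any $(\alpha_t,\eta_t,b_t)$ chosen before $Z_t$ is drawn and satisfying $\sigma_t^2\le0.1$. Then, for every $T$,
\[
\bP\Big(\max_{t\le T+1}m_t>0.55\Big)\le2Te^{-d/1600}.
\]
\end{proposition}

This link is monotone and linear near $1$. The sweep schedule completes its burn-in in $\widetilde O(d^2)$ rounds.

\paragraph{Limitations.} Our logarithmic exponents are much larger than those of \cite{RH26}, and we have not optimized them or $C_\gamma$. When $\Lambda_f$ is exponential in $d$, the factors of $L$ are polynomial in $d$. The schedule does not use $f$, but deciding how large $N$ must be, as in the regret bound, needs an upper bound on $\Lambda_f$. We claim link-by-link optimality only for the burn-in phase. The terms $d^2/\varepsilon$ and $d\sqrt H$ are optimal for the linear link (see \cite{RHJR24}), but need not be optimal for links with jumps. Even links are not covered.

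\appendix
\section{Proofs of main lemmas}
\subsection{Proof of Lemma \ref{lem:drift} and Remark \ref{rem:sign}}\label{app:drift}
Put $\tau=\sigma_t\sqrt{1-m_t^2}$ and $X=X_t$. The variable $X$ is symmetric and independent of $(\alpha_t,b_t,\xi_t)$, so $\xi_t-b_t$ does not contribute to $D_t$. Pairing $X$ with $-X$ and averaging over the sign of $\alpha_t$ gives
\[
D_t=\eta_t\sqrt{1-m_t^2}\;\bE\Big[X\ind\{X>0\}\big(g(u_t+\tau X)-g(u_t-\tau X)\big)\,\Big|\,\calF_t\Big]\ge0 .
\]
Since $\sigma_t^2\ge1/L$, the inequality $X\ge1/(2\sqrt d)$ implies $\tau X\ge3v$. In that case $[u_t-\tau X,u_t+\tau X]$ contains $[y,y+w]$. Lemma \ref{lem:trunc} now gives the stated bound.

If $\alpha_t=\rho_t$, the same identity holds with $f$ in place of $g$. The lemma then holds with $f_+$ in place of $g$, because $f(y+v)-f(y)\ge f_+(y+v)-f_+(y)$ for $y\ge0$. Lemma \ref{lem:path} uses only that $f$ is bounded, and the one-step estimate for Lemma \ref{lem:hit} is proved for each sign separately. All other steps use the link only through Lemma \ref{lem:drift} and through the relations between $g$, $V$ and $\omega$. These relations hold for $f_+$, which is its own odd part. This proves Remark \ref{rem:sign}.

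\subsection{Proof of Lemma \ref{lem:path}}
For $s\in\{1,2^{-1},\dots,2^{-L}\}$, the martingale differences $A_t\ind\{1-m_t^2\le s^2\}$ are bounded by $2s\eta_tL/\sqrt d$. By Azuma's inequality, their sum over $i\le t<j$ is at least $-2s\sqrt{L^3Q_{ij}/d}$, except with probability $e^{-L/2}$. Let $\calE$ be the event that this holds for all $i,j,s$. Its complement has probability at most $(T+1)^2(L+1)e^{-L/2}\le\delta/10$. Rounding a general $s$ up to this grid costs a factor of at most $2$.

Next, $0\le1-(1+\zeta^2)^{-1/2}\le\zeta^2/2$ and $|W_t|\le\eta_tL/\sqrt d\le w$. So
\[
B_t=-\big(1-(1+\zeta_t^2)^{-1/2}\big)(m_t+W_t)\ge-\tfrac12L\eta_t^2(m_t^++w)\ge-L\eta_t^2\max\{m_t,x\}.
\]
This gives $B_t\ge-L\eta_t^2x$ for $i<t<j$, and $m_i+B_i\ge\min\{m_i,x\}-L\eta_i^2x$. Summing proves the lemma.

\subsection{Proof of Lemma \ref{lem:stable}}
For (a), let $i'$ be the last time in $[i,j]$ with $m_{i'}\ge x$. If $i'<j$, apply Lemma \ref{lem:path} from $i'$ to $j$ with $s=1$. It gives $m_j\ge x-L^{-5}x-4w/\sqrt L$.

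For (b), use induction on $j>i$. If $m_t\ge1-2\varepsilon$ for $i\le t<j$, we may take $x=1$ and $s=2\sqrt\varepsilon$ in Lemma \ref{lem:path}. Here $s\ge\eta_i\ge L^{-3}/N\ge2^{-L}$. The two error terms add up to at most $\varepsilon L^{-3}+8\varepsilon/\sqrt L\le\varepsilon$.

\subsection{Proof of Lemma \ref{lem:first}}
Let $y_*=\min\{1-\gamma,\sqrt{L/(4d)}\}$ and $U_*=\min\{|U|,y_*\}$. Monotonicity gives $|f(U)-f(0)|\le2g(|U|)$. If $|U|\le\sqrt{L/(4d)}$, then $g(|U|)\le(2/\gamma)g(U_*)$, because $g\le1$ and $g(1-\gamma)\ge\gamma/2$. The opposite event has probability at most $e^{-L/16}\le V/8$, by Lemma \ref{lem:sphere}. Hence
\[
V\le4\,\bE g(|U|)^2\le V/2+16\gamma^{-2}\,\bE g(U_*)^2 .
\]
Moreover $g(U_*)\le\sum_yh(y)\ind\{|U|\ge y\}$, where $y$ runs over the at most $L^{3/2}$ points of $w\bZ\cap[0,y_*]$. Minkowski's inequality and Lemma \ref{lem:sphere} give
\[
\gamma\sqrt{V/32}\le\sum_yh(y)(1-y^2)^{(d-1)/4}.
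\]
The square of the largest term is at least $\gamma^2V/(32L^3)\ge V/L^4$.

\subsection{Proof of Lemma \ref{lem:hit}}
We use the potential $\Phi(m)=\int_{-1}^m\phi$, where
\[
\phi(m)=\begin{cases}(1-\sqrt d\,m)^{-1},&m\le0,\\ (1+\sqrt d\,m)(1-m^2)^{-(d-1)/2},&0\le m<1.\end{cases}
\]
Both $\phi$ and $\phi'$ are continuous at $0$, and $\phi'$ is locally Lipschitz. We will show that
\begin{equation}\label{eq:lyap}
\bE[\Phi(m_{t+1})-\Phi(m_t)\,|\,\calF_t,\alpha_t]\ge c\eta^2/\sqrt{dL}\qquad\text{whenever }m_t<z .
\end{equation}
In proving \eqref{eq:lyap} we drop the index $t$, and all expectations are conditional on $(\calF_t,\alpha_t)$.

\paragraph{Taylor expansion.} Let $\Delta=m_{t+1}-m$, $R=1+\sqrt d|m|$ and $Y=|X|+|m|$. Since $|\zeta|\le1$, \eqref{eq:chain} gives
\[
|\Delta|\le|\zeta|Y\le L^{-3}R/\sqrt d,\qquad |\Delta-W+\zeta^2m/2|\le|\zeta|^3Y,\qquad |\Delta^2-W^2|\le|\zeta|^3Y^2 .
\]
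By Lemma \ref{lem:trunc} and $|\zeta|\le\eta(2+|\xi|)$, we have $\bE|\zeta|^3Y^p\le C\eta^3(R/\sqrt d)^p$ for $p\le3$. Let $M$ be the essential supremum of $|\phi''|$ within distance $L^{-3}R/\sqrt d$ of $m$. Writing $\phi,\phi'$ for the values at $m$, we obtain
\begin{equation}\label{eq:taylor}
\bE[\Phi(m+\Delta)-\Phi(m)]\ge\phi\,\bE W+\tfrac12\bE\big[\zeta^2\big((1-m^2)\phi'X^2-m\phi\big)\big]-\mathrm{Err},
\end{equation}
where
\[
\mathrm{Err}=C\eta^3\Big(\frac{\phi R}{\sqrt d}+\frac{\phi'R^2}{d}+\frac{MR^3}{d^{3/2}}\Big).
\]
Let $F(X)=f(\alpha m+\sigma\sqrt{1-m^2}X)$ and $G(X)=|F(X)-F(0)|$. As $F$ is non-decreasing,
\[
\bE W=\eta\sqrt{1-m^2}\;\bE[G(X)|X|]\ge0 .
\]
Also $\bE[\zeta^2|X]=\eta^2q(X)$, with $q(X)=\var(\xi)+(F(X)+\bE\xi-b)^2$. Lemma \ref{lem:trunc} gives $1/2\le q\le C$ and $|q(X)-q(0)|\le6G(X)$.

\paragraph{Case I: $m<0$.} Here $\phi=1/R$, $\phi'=\sqrt d/R^2$ and $M\le Cd/R^3$. The last bound also holds if the neighborhood defining $M$ contains $0$, since then $R\le2$ and $|\phi''|\le Cd$ on it. So $\mathrm{Err}\le C\eta^3/\sqrt d$. The other terms on the right of \eqref{eq:taylor} add up to at least
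\[
c\eta^2\Big(\frac{1-m^2}{\sqrt dR^2}+\frac{|m|}R\Big)\ge\frac{c\eta^2}{\sqrt d}.
\]
For the last step, use the first summand when $|m|\le d^{-1/2}$ and the second otherwise. This proves \eqref{eq:lyap} in this case.

\paragraph{Case II: $0\le m<z$.} Here $R\le2\sqrt L$ and $\phi\ge1$. On the neighborhood defining $M$ we have $|(\log\phi)'|\le C\sqrt{dL}$ and $|(\log\phi)''|\le Cd$. In particular, $\phi$ varies there by at most a constant factor. It follows that $\phi'\le C\sqrt{dL}\,\phi$ and $M\le CdL\phi$. Thus
\[
\mathrm{Err}\le\frac{C\eta^3L^{5/2}\phi}{\sqrt d}\le\frac CL\cdot\frac{\eta^2\phi}{\sqrt{dL}} .
\]
Since $(1-m^2)\phi'=(d-1)m\phi+\sqrt d(1-m^2)\phi/R$, the middle term of \eqref{eq:taylor} equals
\begin{equation}\label{eq:middle}
\frac{\eta^2\sqrt d(1-m^2)\phi}{2R}\,\bE[q(X)X^2]+\frac{\eta^2m\phi}2\,\bE\big[q(X)\big((d-1)X^2-1\big)\big].
\end{equation}
The first summand is at least $c\eta^2\phi/\sqrt{dL}$.

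In the second summand, split $q(X)$ into $q(0)$ and $q(X)-q(0)$. The constant part contributes at least $-C\eta^2\phi\,de^{-L/4}$, by Lemma \ref{lem:trunc}. For the other part, note that $G(r)+G(-r)$ is non-decreasing in $r\ge0$. Chebyshev's association inequality gives $\bE G(X)\le\bE[G(X)|X|]/\bE|X|\le12\sqrt d\,\bE[G(X)|X|]$. Also $(d-1)X^2\le\sqrt{dL}\,|X|$ and $m\le\sqrt{L/d}$. So this part contributes at least
\[
-C\eta^2L\phi\,\bE[G(X)|X|]\ge-C\eta L\phi\,\bE W\ge-\phi\,\bE W,
\]
which the first term of \eqref{eq:taylor} absorbs. Finally, both $\mathrm{Err}$ and $C\eta^2\phi\,de^{-L/4}$ are at most a quarter of the first summand of \eqref{eq:middle}. This proves \eqref{eq:lyap}.

\paragraph{Conclusion.} Consider a block of $J=\lfloor N/L\rfloor$ rounds of the stage that starts below $z$. Let $\tau$ be the number of rounds until the correlation is at least $z$, capped at $J$. Up to that time, the correlation is at most $z+2L^{-5/2}/\sqrt d$. On this range,
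\[
0\le\Phi\le\frac{\log(1+\sqrt d)}{\sqrt d}+C\sqrt{L/d}\;\phi(z)\le\frac{CL}{\sqrt d}(1-z^2)^{-(d-1)/2}.
\]
Optional stopping and \eqref{eq:lyap} give $\bE\tau\le CL^{3/2}\eta^{-2}(1-z^2)^{-(d-1)/2}\le J/2$, conditionally on the history before the block. So each block reaches $z$ with conditional probability at least $1/2$. The stage contains $L$ disjoint blocks, and the lemma follows.

\subsection{Proof of Proposition \ref{prop:lower}}
Let $\bP$ be the joint law of the uniform parameter, the learner's randomness and the rewards. Constants in this proof are absolute.

\paragraph{Claim I: $SV\ge1/50$.} Let $\bQ$ be the law under which the rewards are independent $\mathcal N(f(0),1)$ variables. Under $\bQ$, the actions and the output are independent of $\theta^\star$. The success probability is then at most $\frac12e^{-1/4}<0.39$, by Lemma \ref{lem:sphere}. By monotonicity and $\|a_t\|\le1$,
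\[
\mathrm{KL}(\bQ\|\bP)=\frac12\sum_{t=1}^S\bE_\bQ\big(f(\ip{\theta^\star,a_t})-f(0)\big)^2\le\frac S2\,\bE\big(f(U)-f(0)\big)^2\le SV .
\]
The last step holds because $f(0)$ is a median of $f(U)$, and so lies within $\sqrt V$ of the mean. Pinsker's inequality gives $0.11\le\sqrt{SV/2}$, which proves the claim.

\medskip
Now put $\ell=\log(2S+3)$ and $\lambda=\sqrt{32\ell/d}$.

\paragraph{Claim II: $dm^2\le CS\ell\,\omega(m)^2$ whenever $4\lambda\le m\le x$.} Let $z=m/4\ge\lambda$ and $a_{S+1}=\widehat\theta$. For the analysis only, we maintain a vector $\nu$, initially $0$. At each time $t\le S+1$, as long as $|\ip{\theta^\star-\nu,a_t}|>\lambda$, we add $\lambda\,\sgn(\ip{\theta^\star-\nu,a_t})\,a_t$ to $\nu$ and record the time and the sign. We halt as soon as an update gives $\ip{\theta^\star,\nu}\ge z\|\nu\|$.

Each update lowers $\|\theta^\star-\nu\|^2$ by more than $\lambda^2$. After $k\ge1$ updates we thus have $2\ip{\theta^\star,\nu}>\|\nu\|^2+k\lambda^2$. So $\nu\ne0$ and
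\[
\ip{\theta^\star,\nu}/\|\nu\|\ge\max\{\|\nu\|/2,\ \lambda\sqrt k\}.
\]
Hence $\|\nu\|\le2z$ before halting, and there are at most $\lceil z^2/\lambda^2\rceil\le2z^2/\lambda^2$ updates. The number of possible records is at most $(2S+3)^{2z^2/\lambda^2}=e^{dz^2/16}$.

If time $t$ is completed without halting, then $\ip{\nu,a_t}$ and $\ip{\theta^\star,a_t}$ both lie in $[-3z,3z]$ and differ by at most $\lambda$. Since $3z<x$, success of the learner implies halting. Moreover, at such a time,
\begin{equation}\label{eq:close}
\big|f(\ip{\theta^\star,a_t})-f(\ip{\nu,a_t})\big|\le\Omega:=\lceil\lambda\sqrt d\,\rceil\,\omega(m).
\end{equation}

Fix a record $\pi$ with last time $t_\pi$, and let $E_\pi$ be the event of halting with this record. It is determined before the reward at time $t_\pi$. Let $\nu_t^\pi$ be the vector obtained by applying the entries of $\pi$ with time at most $t$ to the learner's actions. Let $\bQ_\pi$ be the law under which $r_t\sim\mathcal N(f(\ip{\nu^\pi_t,a_t}),1)$. Under $\bQ_\pi$, the vector $\nu^\pi_{t_\pi}$ is independent of $\theta^\star$. So $\bQ_\pi(E_\pi)\le e^{-dz^2/4}$, by Lemma \ref{lem:sphere}.

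The likelihood ratio of $\bP$ to $\bQ_\pi$ for the rewards before time $t_\pi$ is $\exp\sum_{t<t_\pi}(\mu_t\xi'_t-\mu_t^2/2)$. Here $\mu_t=f(\ip{\theta^\star,a_t})-f(\ip{\nu^\pi_t,a_t})$, and the $\xi_t'$ are the standard Gaussian innovations under $\bQ_\pi$. By \eqref{eq:close}, clipping each $\mu_t$ to $[-\Omega,\Omega]$ does not change this ratio on $E_\pi$. The clipped ratio has second moment at most $e^{S\Omega^2}$ under $\bQ_\pi$. The Cauchy--Schwarz inequality and a union bound give
\[
\frac12\le\sum_\pi\bP(E_\pi)\le\exp\Big(\frac{dz^2}{16}+\frac{S\Omega^2}2-\frac{dz^2}8\Big).
\]
Since $dz^2/16\ge2\ell\ge2\log2$, we get $S\Omega^2\ge dz^2/16$. The claim follows from $\Omega^2\le128\ell\,\omega(m)^2$.

\medskip
For $m<4\lambda$, Claim I gives $1+dm^2\le513\ell\le CS\ell V$. For $4\lambda\le m\le x$, Claim II gives $1+dm^2\le CS\ell\,\omega(m)^2$. So every ratio in \eqref{eq:Lambda} is at most $CS\ell$.

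\subsection{Proof of Proposition \ref{prop:compare} and the entries of Table \ref{tab:examples}}
As $\omega$ is non-decreasing, $\Lambda_f(1)\le4\Lambda_f(1/2)$. With $U'$ an independent copy of $U$,
\[
V=\tfrac12\bE(f(U)-f(U'))^2\ge\bP(U\ge2/\sqrt d)^2\,\omega(2/\sqrt d)^2 .
\]
The probability here is bounded below by an absolute constant for $d\ge16$. Therefore
\[
\Lambda_f(1)\le C\sup_{2/\sqrt d\le m\le1/2}\frac{dm^2}{\omega(m)^2}.
\]
Fix $m$ in this range. The intervals $[y-\beta/\sqrt d,y]$ with $d^{-1/2}\le y\le m$ show that $\omega(m)\ge\beta\psi(m)/\sqrt d$. So the part of \eqref{eq:RHJR} over $[m/2,m]$ is at least $\frac34\beta^2dm^2/\omega(m)^2$. If $f$ is convex, then $\omega(m)\ge f'(m/2)/\sqrt d$. So the part of \eqref{eq:RH} over $[m/4,m/2]$ is at least $\frac3{32}dm^2/\omega(m)^2$. If $f'\ge c_0$, then $\omega(m)\ge c_0/\sqrt d$. This proves the proposition.

For the table, take $d$ large and $m\ge d^{-1/2}$. In the first row, $V\asymp\omega(m)^2\asymp1/d$. In the second, $V\asymp\omega(m)^2\asymp d^{-p}$. In the third, $V\asymp1/d$, while $\omega(m)^2$ is at least of order $1/d$, and is of order $d^{-1/2}$ for $m\ge2d^{-1/4}$. In the last two rows we use $1/V\le\Lambda_f(1)\le(1+d)/V$ and the density of $U$, which is proportional to $(1-u^2)^{(d-3)/2}$. The integral defining $V$ is dominated by $|u|\asymp d^{-1/3}$ in the fourth row, and by $u$ near $1/2$ in the fifth. The other columns follow by substitution into the earlier bounds.

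\subsection{Proof of Proposition \ref{prop:small}}
We use \eqref{eq:chain} without truncation. Suppose that $m_t\in[0.45,0.55]$. Then $\ip{\theta^\star,a_t}$ has the sign of $\alpha_t$ and absolute value in $[0.1,0.9]$. So $\zeta_t$ does not depend on $X_t$. With $\vartheta=\arctan\zeta_t$, we have $m_{t+1}=m_t\cos\vartheta+\sqrt{1-m_t^2}\,X_t\sin\vartheta$. Take $\lambda=0.45(d-1)$. By Lemma \ref{lem:sphere} and $1-\cos\vartheta\ge\frac12\sin^2\vartheta$,
\[
\bE\big[e^{\lambda(m_{t+1}-m_t)}\,\big|\,\calF_t,\zeta_t\big]\le\exp\Big(\frac{\sin^2\vartheta}2\Big(\frac{\lambda^2}{d-1}-\lambda m_t\Big)\Big)\le1 .
\]
Thus $e^{\lambda m_t}$ is a supermartingale until the correlation leaves $[0.45,0.55]$. From a time with $m_t\in[0.45,0.5]$, it leaves through the top with probability at most $e^{-0.05\lambda}\le e^{-d/1600}$.

In every round, $m_{t+1}\le m_t^++|X_t|$ and $\bP(|X_t|>0.05)\le e^{-d/1600}$. If all $|X_t|\le0.05$, a path that exceeds $0.55$ must make an exit of the above kind from some time $t\le T$. A union bound completes the proof.

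\section{Auxiliary results}
\begin{lemma}\label{lem:sphere}
Let $d\ge4$, and let $X$ be a coordinate of a uniform point on $\bS^{d-2}$. For $y\in[0,1]$ we have $\bP(|U|\ge y)\le(1-y^2)^{(d-1)/2}$. For all $y\ge0$, both $\bP(|U|\ge y)$ and $\bP(|X|\ge y)$ are at most $e^{-dy^2/4}$. Moreover, $\bE X^2=1/(d-1)$, $\bE X^4\le3/(d-1)^2$ and $\bE e^{\lambda X}\le e^{\lambda^2/(2(d-1))}$ for all real $\lambda$.
\end{lemma}
\begin{proof}
The variable $1-U^2$ has law $\mathrm{Beta}(a,1/2)$ with $a=(d-1)/2$. For $s\in[0,1]$,
\[
\int_0^st^{a-1}(1-t)^{-1/2}\rmd t=s^a\int_0^1t^{a-1}(1-st)^{-1/2}\rmd t\le s^a\int_0^1t^{a-1}(1-t)^{-1/2}\rmd t .
\]
This is the first bound. Applying it in dimensions $d$ and $d-1$ gives the exponential tails. Finally, $\bE X^{2k}=(2k-1)!!/\prod_{i=0}^{k-1}(d-1+2i)$, which is at most the corresponding moment of $\mathcal N(0,1/(d-1))$.
\end{proof}

\begin{lemma}\label{lem:trunc}
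After the truncation of Section \ref{sec:update}, the variable $X=X_t$ is symmetric and satisfies
\[
1-de^{-L/4}\le(d-1)\bE X^2\le1,\qquad \bE X^4\le\frac{C}{d^2},\qquad \bE\big[X\ind\{X\ge1/(2\sqrt d)\}\big]\ge\frac1{24\sqrt d}.
\]
The variable $\xi=\xi_t$ satisfies $|\bE\xi|\le1$, $\var(\xi)\ge1/2$ and $\bE|\xi|^3\le C$.
\end{lemma}
\begin{proof}
The truncation removes an event of probability at most $e^{-L/4}$, on which $X^2\le1$. It can only lower the even moments of $X$. This gives the first two claims. Before truncation, the Paley--Zygmund inequality and Lemma \ref{lem:sphere} give $\bP(X\ge1/(2\sqrt d))\ge3/32$. After it, this probability is at least $3/32-e^{-L/4}\ge1/12$. The tail bound on $\xi$ bounds its third absolute moment. It also shows that the truncation changes the first two moments by amounts that tend to zero uniformly as $L\to\infty$.
\end{proof}

\end{document}
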